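\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Countable Replica Symmetry Breaking near the Gaussian Spin Glass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The regularised Gaussian spin glass is replica symmetric at all temperatures. We keep the two-body interaction, with Gaussian couplings, and change only the law of the spins. In a range of parameters that covers every Gaussian model up to scaling, we construct even, unbounded spin laws, arbitrarily close to the Gaussian in total variation, whose Parisi measure consists of infinitely many atoms. The atoms can be placed on any strictly decreasing sequence whose first term lies in an explicit interval, provided their weights decay fast enough. If the sequence decreases at least geometrically and the origin carries an atom, then arbitrary weights are realised by a discrete spin law at small inverse temperature. Some bound on the inverse temperature is necessary for this.

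\vspace{3mm}
\noindent\textbf{MSC:} 82B44.
\end{abstract}

\maketitle

\section{Introduction and Main Result}

The order parameter of a mean field spin glass is a probability measure, the minimiser in the Parisi formula. Phases are customarily sorted by its support: one point (replica symmetry), finitely many points (finite-step breaking), or a set containing an interval (full breaking). In this paper we exhibit a phase outside this list, and we find it arbitrarily close to a replica symmetric model.

We consider $N$ soft spins $z_i\in\R$, with an even a priori probability law $\mu$, and the Hamiltonian
$$
H_N(z,J):=-\frac1{\sqrt{2N}}\sum_{i,j=1}^NJ_{ij}z_iz_j,
$$
where the $J_{ij}$ are independent standard Gaussians. For $\beta>0$ and $\lambda\in\R$ the regularised pressure is
\begin{equation}\label{eq:model}
A_N:=\frac1N\,\mathbb E\log\int\mu^{\otimes N}(dz)\exp\Big(-\beta H_N(z,J)-\frac{\beta^2}{4N}\|z\|^4+\frac\lambda2\|z\|^2\Big).
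\end{equation}

When $\mu$ is the standard Gaussian law $\gamma$, this is the model of \cite{BDG,BGGT}. Genovese and Tantari \cite{GT} computed its pressure by Legendre duality with the spherical model. They concluded that it is replica symmetric in the whole phase diagram, with overlap
$$
\bar q(\beta,\lambda)=\frac{(\beta-1+\lambda)_+}{\beta^2}.
$$
Their result allows a large class of laws for the couplings. We ask how much freedom there is in the law of the spins, and what can take the place of replica symmetry.

For Ising spins the origin always belongs to the support of the Parisi measure \cite{AC1}. In the Sherrington--Kirkpatrick model the support is an interval, as shown by Zhou \cite{Zhou} near the critical point and by Lopatto \cite{Lop} for all $\beta>1$. For breaking of arbitrary finite depth, the closest earlier work, see Aronow and Lopatto \cite{AL}. In spherical mixed models Jagannath and Tobasco \cite{JT2} confined the possible shapes to a family with finitely many parameters. Infinitely many discrete levels can be written by hand into the covariance of a generalised random energy model \cite{BK}. We know of no earlier model with independent spins and $p$-spin interactions whose Parisi measure has countably infinite support at positive temperature.

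Let us define the Parisi functional of (\ref{eq:model}). Suppose first that $\mu$ has compact support. Given a probability measure $\zeta$ on $[0,T]$, put $m(t):=\zeta([0,t])$ and solve
\begin{equation}\label{eq:pde}
\partial_t\Phi+\frac{\beta^2}2\big(\Phi_{xx}+m(t)\Phi_x^2\big)=0,\qquad
\Phi(T,x)=\log\int e^{zx+(\lambda-\beta^2T)z^2/2}\mu(dz).
\end{equation}
Then
$$
\cP(\zeta):=\Phi(0,0)+\frac{\beta^2}4\int t^2\zeta(dt).
$$
The value $\Phi(0,0)$ does not depend on $T$ and is Lipschitz in $\zeta$ for the Wasserstein distance $W_1$. So $\cP$ extends to all laws on $[0,\infty)$ with a finite second moment. For general $\mu$ we let $\cP$ be the increasing limit of the functionals of the restrictions $\mu|_{[-K,K]}$. We check in Proposition \ref{pr:parisi} that $\lim_NA_N=\min\cP$. We say that $(\mu,\beta,\lambda)$ \emph{has Parisi measure} $\zeta$ if $\zeta$ is the unique minimiser. The mean of $\zeta$ is denoted by $\bar\zeta$.

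\begin{theorem}
Let $q_1>q_2>\cdots$ be an infinite sequence of positive numbers.

\smallskip
\noindent{\rm(i)} Let $0<\beta<1$, $\lambda>0$ and $\bar q(\beta,\lambda)<q_1\le\lambda/\beta^2$. For every $\e>0$ there is an even law $\mu$ with
\begin{equation}\label{eq:close}
\int e^{(\lambda-\beta^2q_1)z^2/2}\,|\mu-\gamma|(dz)<\e
\end{equation}
such that $(\mu,\beta,\lambda)$ has Parisi measure $\sum_{j\ge1}w_j\delta_{q_j}$, for some weights with $w_j>0$ for all $j$ and $w_1>1-\e$.

\smallskip
\noindent{\rm(ii)} For $\theta,\kappa\in(0,1)$ there is $c_*(\theta,\kappa)>0$ with the following property. Suppose that $q_{j+1}\le\theta q_j$ for all $j$, and let $\zeta=\kappa\delta_0+\sum_{j\ge1}w_j\delta_{q_j}$ be any probability measure with all $w_j>0$. If $\beta q_1\le c_*(\theta,\kappa)$ and $\lambda\ge\beta^2q_1$, there is an even law $\mu$ with countable support such that $(\mu,\beta,\lambda)$ has Parisi measure $\zeta$.

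\smallskip
\noindent{\rm(iii)} If $\mu$ is even and $(\mu,\beta,\lambda)$ has Parisi measure $\zeta$, then $\sup\supp\zeta\le\bar\zeta+1/\beta$. In particular the measure in {\rm(ii)} is not realised by any even law when $\beta q_1>1/\kappa$.
\end{theorem}

\begin{remark}
After rescaling the spins, the Gaussian model depends only on $(1-\lambda)/\beta$, and this ratio takes every real value in the region $0<\beta<1$, $\lambda>0$. Thus {\rm(i)} covers both of its phases. The interval allowed for $q_1$ is never empty, and every sequence is admissible for the choice $\lambda=\beta^2q_1$.
\end{remark}

\begin{remark}
The limit $q_\infty:=\lim_jq_j$ may be positive in {\rm(i)}. The atoms then accumulate at a nonzero overlap, and the origin is not in the support, although there is no external field.
\end{remark}

The proof occupies Section \ref{sec:proof}. Optimality of $\zeta$ is decided by an increasing function $\Gamma$, the overlap produced by the one-site problem, and the argument has three steps.
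\begin{enumerate}
\item We express $\Gamma$ and $\Gamma'$ through the joint law of one spin and its cavity field.
\item We show by a fixed point argument that it suffices to make $\Gamma$ resemble a staircase, with one adjustable step in each gap of the support.
\item We produce the steps with rare and large spin values, one at a time for (i) and all together for (ii).
\end{enumerate}
Section \ref{sec:concl} contains some comments and open questions.

The first step builds on the stochastic representation and the convexity argument of \cite{AC2,JT1}. Two known phenomena lie behind the third. Sparse spins behave like a random energy model, as found by the replica method in \cite{EKPZ}, and the estimation error of a sparse signal is nearly a step function of the signal-to-noise ratio \cite{RXZ}.

Throughout, $c$ and $C$ are positive constants that may change from line to line. For an interval $U$, the increment of $\Gamma$ over $U$ is written $\Gamma(U)$.

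\section{Proof of the Theorem}\label{sec:proof}

We multiply the spins by $\sqrt\beta$ and the overlaps by $\beta$, and call $\pi$ the image of $e^{\lambda z^2/2}\mu(dz)$. This turns (\ref{eq:model}) and (\ref{eq:pde}) into the same expressions with $\beta=1$, $\lambda=0$ and the locally finite measure $\pi$ in place of $\mu$. We work in these units unless we say otherwise.

\subsection{The One-Site Problem}

Let $\pi\neq0$ be supported in $[-K,K]$ and $\zeta$ in $[0,T]$. Then $|\Phi_x|\le K$ and the higher $x$-derivatives of $\Phi$ are bounded \cite[Lemma 3.1]{CIM}. An atom of $\pi$ at $z$, taken alone, gives the affine solution
$$
\ell_z(t,x):=\log\pi(\{z\})+zx-\frac{z^2}2v(t),\qquad v(t):=\int(u\vee t)\,\zeta(du).
$$
Note that $v$ is convex, $v'=m$ and $v(0)=\bar\zeta$. If $\pi$ is a finite sum of measures with solutions $\Phi^i$, then
\begin{equation}\label{eq:sandwich}
\max_i\Phi^i(t,x)\le\Phi(t,x)\le\frac1h\log\sum_ie^{h\Phi^i(t,x)}\qquad\text{for }0<h\le m(t).
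\end{equation}
Both bounds follow from the comparison principle. Indeed, the right-hand side dominates $\Phi$ at time $T$. Inserted in (\ref{eq:pde}), it gives $(h-m)/2$ times a variance of the $\Phi^i_x$, which is nonpositive on $[t,T]$.

Let $dX_t=m(t)\Phi_x(t,X_t)dt+dB_t$ with $X_0=0$, where $B$ is a Brownian motion, and let $(\cF_t)$ be the filtration of $X$. Given $\cF_T$, draw a spin $z$ with law proportional to $e^{zX_T-Tz^2/2}\pi(dz)$. We write $\bP$ and $\bE$ for the joint law and its expectation. These laws are consistent as $T$ increases, so all times $t\ge0$ are allowed. Let $\bW$ be the Wiener measure. Along the path we have $d\Phi=\Phi_xdX-\frac m2\Phi_x^2dt$, so the Girsanov density of $X$ is $\exp\int m\,d\Phi(t,X_t)$. An integration by parts gives
\begin{equation}\label{eq:density}
\bP(dz,dX)=\exp\Big(zX_T-\frac T2z^2-\int\Phi(u,X_u)\,\zeta(du)\Big)\pi(dz)\bW(dX).
\end{equation}
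The same formula, with $u$ replaced by $u\vee t$ in the integrand, gives the conditional law given $\cF_t$.

Let $\Phi^\circ$ and $\bP^\circ$ correspond to the restriction of $\pi$ to a set $E$. On $\{z\in E\}$ the ratio of the two densities is $\exp(-\int(\Phi-\Phi^\circ)d\zeta)$, and $\Phi\ge\Phi^\circ$. Hence
\begin{equation}\label{eq:split}
\bP(\,\cdot\,\cap\{z\in E\})\le\bP^\circ,\qquad
\bP(z\in E\,|\,\cF_t)\le e^{-m(t)(\Phi-\Phi^\circ)(t,X_t)}.
\end{equation}
In particular the total variation distance of $\bP$ and $\bP^\circ$ is at most $\bP(z\notin E)$.

From now on $\pi$ is even. We set
$$
M_t:=\bE[z|\cF_t]=\Phi_x(t,X_t),\qquad\Gamma(t):=\bE M_t^2,
$$
so that $\Gamma$ is nondecreasing and $\Gamma(0)=0$. For random variables $V,V'$ we define
$$
\cC_t(V,V'):=\int\bE\big[\Cov(V,V'|\cF_{u\vee t})\,\big|\,\cF_t\big]\zeta(du),\qquad
[V]_t:=\big\|\cC_t(V,V)^{1/2}\big\|_4 .
$$
Then $[\,\cdot\,]_t$ is a seminorm, it vanishes on $\cF_t$-measurable variables, and $[V]_t\le\|V\|_4$.

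\begin{lemma}\label{lem:basic}
{\rm(a)} For bounded $f$ we have $d\,\bE[f(z)|\cF_t]=\cC_t(f(z),z)\,dB_t$. In particular $\Gamma'(t)=[z]_t^4$.

{\rm(b)} Let $|V|\le K$. If $\bP$ is replaced by a law at total variation distance $\e$, then $\|\bE[V|\cF_t]\|_2^2$ and $[V]_t^4$ change by at most $C(K)\e$, uniformly in $t$.

{\rm(c)} Let $\zeta'$ be another law on $[0,T]$, with distribution function $m'$. Put $\phi:=\Phi(T,\cdot)$ and $D:=\int_0^T(m'-m)M_t\,dt$. Then
\begin{equation}\label{eq:tangent}
\cP(\zeta')\ge\cP(\zeta)+\frac12\int_0^\infty(m'-m)(\Gamma(t)-t)\,dt+R,
\end{equation}
where $R:=\bE[\phi(X_T+D)-\phi(X_T)-D\phi'(X_T)]\ge0$.
\end{lemma}

\begin{proof}
(a) Write $\bE[f(z)|\cF_t]=F(t,X_t)$, where $\partial_tF+\frac12F_{xx}+m\Phi_xF_x=0$. Then $dF=F_xdB$. Differentiating the equation in $x$ and using It\^o's formula,
$$
F_x(t,X_t)=\bE\Big[\Cov(f(z),z|\cF_T)+\int_t^TmF_x\Phi_{xx}\,dr\,\Big|\,\cF_t\Big].
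$$
For $u\ge t$, the same expression with $\one_{r>u}$ in place of $m(r)$ equals $\bE[\Cov(f(z),z|\cF_u)|\cF_t]$. Integration against $\zeta$ gives the claim.

(b) Let $\bE'$ refer to the other law, and let $\varsigma$ be the sign of $\bE[V|\cF_t]-\bE'[V|\cF_t]$. The $L^1(\bP)$ norm of this difference is $(\bE-\bE')[\varsigma(V-\bE'[V|\cF_t])]\le4K\e$. Both quantities are obtained by iterating products and conditional expectations of bounded variables.

(c) Let $\widetilde\Phi$ be the solution for $\zeta'$. It\^o's formula along $B_t+\int_0^tm'M$, together with $M\widetilde\Phi_x-\frac12\widetilde\Phi_x^2\le\frac12M^2$, gives
$$
\widetilde\Phi(0,0)\ge\bE\phi(X_T+D)-\frac12\int_0^Tm'\Gamma\,dt,
$$
with equality for $\zeta'=\zeta$. Finally $\bE[D\phi'(X_T)]=\int(m'-m)\Gamma\,dt$ and $\int t^2d(\zeta'-\zeta)=-2\int(m'-m)t\,dt$.
\end{proof}

By truncation, (\ref{eq:tangent}) without $R$ holds for every $\zeta'$ with a finite second moment. Since $\Gamma\le K^2$, it shows that moving the mass above $K^2$ to $K^2$ does not increase $\cP$. So for bounded spins there is a minimiser supported in $[0,K^2]$.

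We use the Parisi formula for bounded spins in the following form: \emph{if $\pi$ has compact support, then $A_N\le\min\cP$ for every $N$, and $A_N\to\min\cP$.} This is \cite[Theorem 1.1 and the proof of Proposition 2.1]{Chen}, which builds on \cite{Pan}. The functional is identified with (\ref{eq:pde}) in \cite[Lemma 3.1]{CIM}.

\begin{proposition}\label{pr:parisi}
For every even law $\mu$ we have $\lim_NA_N=\min\cP<\infty$. Moreover, some minimiser is a $W_1$-limit of compactly supported minimisers of the truncated models.
\end{proposition}

\begin{proof}
Maximising the exponent in (\ref{eq:model}) over $\|z\|$ and using $\mathbb E\|J\|_{\rm op}^2\le CN$, we get $\sup_NA_N<\infty$. Monotone convergence gives $A_N\le\inf\cP$.

Let $\zeta_K$ be a compactly supported minimiser of the truncated functional $\cP^K$. Then $\cP^K(\zeta_K)\le\liminf_NA_N$. For a fixed large $K_0$ and $K\ge K_0$,
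$$
\cP^K(\zeta)\ge\cP^{K_0}(\zeta)\ge\frac14\int t^2d\zeta-C(1+\bar\zeta).
$$
Thus the $\zeta_K$ have bounded second moments, and a subsequence converges in $W_1$ to some $\zeta$. Each $\cP^{K'}$ is lower semicontinuous and lies below $\cP^K$ for $K\ge K'$. So $\cP^{K'}(\zeta)\le\liminf_NA_N$, and we let $K'\to\infty$.
\end{proof}

\begin{proof}[Proof of {\rm(iii)}]
The inequality is preserved by $W_1$-limits. By Proposition \ref{pr:parisi} it therefore suffices to treat bounded spins and a compactly supported minimiser $\zeta$.

Apply (\ref{eq:tangent}) with base point $(1-\e)\zeta+\e\delta_t$ and competitor $\zeta$, divide by $\e$ and let $\e\to0$. By (\ref{eq:density}), $\Gamma$ is continuous along this limit. We obtain $\int G\,d\zeta\le G(t)$ for all $t$, where $G(t)=\int_0^t(u-\Gamma(u))du$. So $G$ is minimal on $\supp\zeta$, and there $\Gamma(t)=t$ and $\Gamma'(t)\le1$. At $t=0$ this uses $\Gamma(0)=0$. With $t_0:=\min\supp\zeta$ we get
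$$
1\ge\bE\,\cC_{t_0}(z,z)=\int(\bE z^2-\Gamma(u))\,\zeta(du)\ge\max\supp\zeta-\bar\zeta .
$$
For the measure in (ii) the last quantity is at least $\kappa q_1$.
\end{proof}

\subsection{From Staircases to Parisi Measures}

Fix $\zeta$ with support $S=\{q_j:j\ge1\}\cup\{q_\infty\}$. Let $I_j:=(q_{j+1},q_j)$, let $\Delta_j$ be its length, and let $m_j$ be the value of $m$ on $I_j$. Fix $\eta\in(0,1/3]$ and put $\delta:=\eta^3/200$. Our parameters are the heights and the positions of the steps:
\begin{equation}\label{eq:box}
s_j\in\Big[\frac\eta2\Delta_j,\,2\Delta_j\Big],\qquad
\tau_j\in\Big[q_{j+1}+\frac\eta4\Delta_j,\;q_j-\frac\eta4\Delta_j\Big],\qquad j\ge1.
\end{equation}
We call $U_j:=(\tau_j-\delta\Delta_j,\tau_j+\delta\Delta_j)$ the $j$-th window.

We consider measures $\pi_k=\pi_0+\nu_1+\dots+\nu_k$ and $\pi=\lim_k\pi_k$. Here $\pi_0\ne0$ is fixed, even and compactly supported. Each $\nu_j$ is even and has a fixed finite number of atoms, whose positions and weights are continuous in $(s_j,\tau_j)$. These atoms have modulus at least $j$ and lie outside the convex hull of $\supp\pi_{j-1}$. An index $k$ on $\bP,\bE,\Gamma,\cP$ refers to $\pi_k$ and to the fixed $\zeta$.

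\begin{proposition}\label{pr:criterion}
Suppose that for all parameters (\ref{eq:box}) and all $j\le k$:
\begin{enumerate}
\item[(a)] $\bE_j[z^2;\,z\in\supp\nu_j]\le3\Delta_j$;
\item[(b)] $\Gamma_k'\le1-\eta$ on $[0,\infty)\setminus(U_1\cup\dots\cup U_k)$;
\item[(c)] $|\Gamma_k(U_j)-s_j|\le3\delta\Delta_j$;
\item[(d)] $\int e^{-q_1z^2/2}d\pi<\infty$, and if $q_\infty>0$ then $\cP(\zeta')=\infty$ whenever $\bar\zeta'<\bar\zeta$.
\end{enumerate}
Then, for some choice of the parameters, $\zeta$ is the unique minimiser of the functional $\cP$ of $\pi$.
\end{proposition}

\begin{proof}
\emph{The limit $k\to\infty$.} By (\ref{eq:split}) and (a), for $l>k$,
$$
\bE_l[z^2;\,z\notin\supp\pi_k]\le3(q_{k+1}-q_\infty).
$$
So $z^2$ is uniformly integrable under the $\bP_k$, and the $\bP_k$ are Cauchy in total variation, both uniformly in the parameters. Truncating $z$ and using Lemma \ref{lem:basic}(b), we see that $\Gamma_k$ converges to some $\Gamma$, uniformly in $t$ and in the parameters. Each $\Gamma_k$ is jointly continuous in $t$ and the parameters, by (\ref{eq:density}). Hence so is $\Gamma$, for the product topology. It inherits (c), and (b) in the form of a Lipschitz bound on intervals that avoid all windows.

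\emph{The fixed point.} Let $\sigma:=dt-d\Gamma$. On $I_j\setminus U_j$ this measure has a density between $\eta$ and $1$. Its mass $h_j$ there lies in $[0.99\,\eta\Delta_j,\Delta_j]$. Since the density is at most $1$, its barycentre $t_j$ is at distance at least $h_j/2$ from both ends of $I_j$. Define
$$
s_j^*:=s_j+\sigma(I_j),\qquad\tau_j^*:=\tau_j+\frac1{h_j}\int_{I_j}(t-\tau_j)\,d\sigma .
$$
By (c), $|s_j^*-h_j|\le5\delta\Delta_j$ and $|\tau_j^*-t_j|\le3\delta\Delta_j^2/h_j\le\eta\Delta_j/50$. We have thus defined a continuous map of the compact convex set (\ref{eq:box}) into itself. By the Schauder--Tychonoff theorem it has a fixed point, which we choose. Then
\begin{equation}\label{eq:moments}
\sigma(I_j)=0,\qquad\int_{I_j}t\,d\sigma=0\qquad\text{for all }j.
\end{equation}

\emph{Optimality.} Put $s_0:=q_\infty-\Gamma(q_\infty)$. It is nonnegative by (b), and zero if $q_\infty=0$. Let
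$$
G(t):=\int_{q_\infty}^t(u-\Gamma(u)-s_0)\,du .
$$
Then $G''=\sigma$, and (\ref{eq:moments}) gives $G=G'=0$ on $S$. Every point outside $S$ and the windows is joined to $S$ by an interval on which $G''\ge\eta$, so $G>0$ there. At the ends of $U_j$ this gives $G\ge\frac\eta2(\eta\Delta_j/5)^2=4\delta\Delta_j^2$. Moreover $|G'|\le\Delta_j$ on $I_j$, because $\sigma\le dt$ and $G'$ vanishes at both ends. Hence $G>0$ on $U_j$ as well.

Letting $k\to\infty$ in (\ref{eq:tangent}) and integrating by parts, we obtain
\begin{equation}\label{eq:optimal}
\cP(\zeta')\ge\cP(\zeta)+\frac12\int G\,d\zeta'+\frac{s_0}2(\bar\zeta'-\bar\zeta).
\end{equation}
By (d) the last term is nonnegative whenever $\cP(\zeta')<\infty$. So $\zeta$ is a minimiser, and every minimiser is supported in $S$.

\emph{Uniqueness.} Let $\zeta'\ne\zeta$ be supported in $S$, and take $T=q_1+1$. The function $g(t):=\int_t^T(m'-m)$ is affine and not constant on some $I_j$. The measure $d\Gamma$ has no atoms and gives mass $\Delta_j$ to $I_j$. Since $D=\int g\,dM$,
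$$
\bE_kD^2=\int g^2d\Gamma_k\longrightarrow\int g^2d\Gamma>0 .
$$
Under the $\bP_k$ the variable $D^2\le T\int_0^T\bE_k[z^2|\cF_t]dt$ is uniformly integrable and $X_T$ is tight. So for some $\e>0$ and all large $k$, with probability at least $\e$ we have $|D|\ge\e$ and $|X_T|+|D|\le1/\e$. By (d), $\phi_k''$ converges locally uniformly to a positive continuous function. The remainder $R$ in (\ref{eq:tangent}) thus stays bounded away from zero, and (\ref{eq:optimal}) is strict.
\end{proof}

\subsection{Perturbation of the Gaussian Law}

A step of height $s$ at time $\tau$, in a gap where $m=w$, will be produced by spins of size $a$ and probability $\rho$. For small $s\tau w^2$ we define $L>1$ and these numbers by
\begin{equation}\label{eq:scales}
4Le^{-L}=s\tau w^2,\qquad\rho:=e^{-L},\qquad b:=\sqrt{2L/\tau},\qquad a:=b/w.
\end{equation}
Thus $2\rho a^2=s$. Let $\bW^{b}$ be the law of Brownian motion with drift $b$, and let $\Lambda_t^\pm:=\rho\,e^{\pm bX_t-b^2t/2}$. For $0<\alpha<1$ a Gaussian integration gives
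\begin{equation}\label{eq:before}
\bW^b\big[(\Lambda^\pm_t)^\alpha\big]\le e^{-\alpha L+(\alpha+\alpha^2)Lt/\tau}\le e^{-\alpha^3L}\qquad\text{if }t\le(1-\alpha)\tau .
\end{equation}
For $t>\tau$, with $r:=(t-\tau)^2/(4\tau t)$, the Gaussian tail bound gives
\begin{equation}\label{eq:after}
\bW\Big(X_t\ge\frac{b(\tau+t)}2\Big)\le\rho\,e^{-rL},\qquad
\bW^b\Big(|X_t-bt|\ge\frac{b(t-\tau)}2\Big)\le2e^{-rL}.
\end{equation}
In words, a drift $b$ of prior probability $\rho$ cannot be detected before time $\tau$, and is detected just after it.

The next lemma adds one step to an arbitrary bounded model. The added measure also has atoms between $0$ and $\pm a$. Their purpose is to keep $\Gamma'$ under control at the top of the gap, where $m$ jumps by a large factor.

\begin{lemma}\label{lem:step}
Fix $q_1,d,\kappa,K>0$. Let $\pi^\circ$ be even, supported in $[-K,K]$ and of mass in $[1/K,K]$. Let $q\le q_1$, $d\le\tau\le q-d$ and $d\le s\le2q_1$. Let $\zeta$ be supported in $[0,\tau-d]\cup[q,q_1]$, with $m(q)\ge\kappa$ and $w:=\zeta([0,q))>0$. With the notation (\ref{eq:scales}), put $n:=\lceil1/w\rceil$, $x_*:=\frac12b(\tau+q)-\frac12$ and
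\begin{equation}\label{eq:nu}
\nu:=\sum_{y\in\mathcal Z}\exp\Big(\frac{y^2}2v(q)-x_*|y|-\frac{y^2}{2a}\Big)\delta_y,\qquad
\mathcal Z:=\Big\{\pm\frac{ia}n:1\le i\le n\Big\}.
\end{equation}
Let $\Gamma^\circ$ refer to $(\pi^\circ,\zeta)$, and let $\Gamma,\bE$ refer to $(\pi^\circ+\nu,\zeta)$. Then, as $w\to0$, for $t\notin(\tau-d,\tau+d)$,
$$
\Gamma(t)=\Gamma^\circ(t)+s\one_{t>\tau}+o(1),\qquad\Gamma'(t)=(\Gamma^\circ)'(t)+o(1).
$$
Moreover $\bE[z^2;z\in\mathcal Z]=s+o(1)$ and $\int e^{-q_1z^2/2}d\nu=o(1)$. All errors are bounded in terms of $w,q_1,d,\kappa,K$ only.
\end{lemma}

\begin{proof}
As $w\to0$ we have $L\to\infty$, $wL\to0$, $b\asymp\sqrt L$ and $e^{cL}\le a,n\le e^{CL}$. The mesh $a/n$ lies in $[b/2,b]$, so $\mathcal Z$ eventually misses $[-K,K]$. The last assertion follows from $v(q)\le q_1$.

\emph{The solution at time $q$.} For $y\in\mathcal Z$ we have $\ell_y(q,x)=yx-x_*|y|-y^2/(2a)$. Use this formula for all $y\in[-a,a]$, and let $\psi(x)$ be its maximum. It is attained at
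$$
\psi'(x)=a\,\sgn(x)\min\{(|x|-x_*)_+,1\}.
$$
By comparison, $-C\le\Phi^\circ(t,x)\le C+K|x|$ for $t\le q_1$. Hence $\Phi\ge-C$ and $\Phi^\circ(q,\cdot)\le\psi+Cb$. Where $\psi>0$, restricting the maximum to $\mathcal Z$ loses at most $b^2/(2a)$. So (\ref{eq:sandwich}) with $h=\kappa$ yields
\begin{equation}\label{eq:psi}
\psi-C\le\Phi(q,\cdot)\le\psi+CL .
\end{equation}

\emph{The field up to time $q$.} Given $\cF_t$, with $t\le q$, the path on $[t,q]$ has density
\begin{equation}\label{eq:path}
\exp\Big(w\Phi(q,X_q)-\int_{[0,q)}\Phi(u\vee t,X_{u\vee t})\,\zeta(du)\Big)\le(1+o(1))\,e^{w\psi(X_q)}
\end{equation}
with respect to $\bW$. We split the space into the events
$$
E_0:=\{|X_q|\le x_*-2\},\qquad\Sigma:=\big\{\big||X_q|-x_*\big|<2\big\},\qquad E_\pm:=\{\pm X_q\ge x_*+2\}.
$$
The factor $e^{w\psi(X_q)}$ equals $1$ on $E_0$, is at most $e^{2b}$ on $\Sigma$, and equals $\Lambda_q^\pm$ on $E_\pm$. Also $(x_*-2)^2/(2q)\ge(1+c)L$. Therefore, on $\cF_q$,
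\begin{equation}\label{eq:three}
\bP(\,\cdot\cap E_0)\le2\bW,\qquad\bP(\Sigma)\le\rho e^{-cL},\qquad\bP(\,\cdot\cap E_\pm)\le(1+o(1))\rho\bW^{\pm b}.
\end{equation}

Let $\Lambda_t:=e^{b/2}(\Lambda_t^++\Lambda_t^-)$, a $\bW$-martingale. We have $e^{w\psi(X_q)}\le\Lambda_q$ when $|X_q|>x_*$, and $\psi(X_q)=0$ otherwise. Since $m\le w$ on $[0,q)$, comparison with the equation with constant $m=w$ gives the first of the following bounds, and (\ref{eq:path}) gives the second:
$$
w\Phi(t,X_t)\le\log(1+\Lambda_t)+o(1),\qquad p_t:=\bP(|X_q|>x_*\,|\,\cF_t)\le2\Lambda_t .
$$
Take $\alpha:=d/q_1$. By (\ref{eq:before}), $\bW^{\pm b}[\Lambda_t^\alpha]\le e^{-cL}$ for $t\le\tau-d$. As $\log(1+\Lambda_t)\le\Lambda_t^\alpha/\alpha$ and $\Phi\ge-C$, the integral $\int_{[0,q)}\Phi\,d\zeta$ tends to zero in $L^1(\bW^{\pm b})$. Also $\bW^{\pm b}(E_\pm)\to1$. Using (\ref{eq:psi}) and (\ref{eq:path}) at $t=0$, we conclude that $\bP(E_\pm)=(1+o(1))\rho$. Moreover, for $t\le\tau-d$,
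\begin{equation}\label{eq:pt}
\bE p_t^2=\bE[p_t;|X_q|>x_*]\le\bP(\Sigma)+C\rho\,\bW^b[\Lambda_t^\alpha]\le\rho e^{-cL}.
\end{equation}

\emph{The step.} Let $Y:=\psi'(X_q)$. By what precedes, $\bE Y^2=s+o(1)$ and $\bE|Y|=o(1)$. Since $Y$ is $\cF_q$-measurable, $\cC_t(Y,Y)\le w\Var(Y|\cF_t)$. Note that $w^2a^4\rho=b^2s/2\le CL$. For $t\le\tau-d$, (\ref{eq:pt}) gives
$$
\|\bE[Y|\cF_t]\|_2^2\le a^2\bE p_t^2=o(1),\qquad[Y]_t^4\le w^2a^4\bE p_t^2=o(1).
$$
For later times put $t_+:=\tau+d$ and $\hat Y:=a\sgn(X_{t_+})\one\{|X_{t_+}|>b(\tau+t_+)/2\}$. By (\ref{eq:after}) and (\ref{eq:three}), $\bP(Y\ne\hat Y)\le\rho e^{-cL}$. So for $t\ge t_+$,
$$
\|Y-\bE[Y|\cF_t]\|_2\le\|Y-\hat Y\|_2=o(1),\qquad[Y]_t^4\le w^2\bE(Y-\hat Y)^4=o(1).
$$

\emph{The large spins are close to $Y$.} Let $Z:=z\one_{z\in\mathcal Z}$. We claim that
\begin{equation}\label{eq:ZY}
\|Z-Y\|_4=o(1).
\end{equation}
By (\ref{eq:split}) and (\ref{eq:psi}), for $y\in\mathcal Z$,
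$$
\bP(Z=y|\cF_q)\le Ce^{-\kappa(\psi(X_q)-\ell_y(q,X_q))},\qquad\bP(Z=0|\cF_q)\le Ce^{-\kappa(\psi(X_q)-K|X_q|)}.
$$
Off $\Sigma$ we have $Y\in\{0,\pm a\}$ and, by concavity in $y$, $\psi-\ell_y\ge|y-Y|$. On $E_\pm$ we also have $\psi-K|X_q|\ge a$. The nonzero values of $|y-Y|$ are multiples of the mesh, which diverges. Hence $\bE[(Z-Y)^4|\cF_q]=o(1)$ off $\Sigma$.

On $\Sigma$ we use the strong concavity bound $\psi-\ell_y\ge(y-Y)^2/(2a)$, valid also for $y=0$, together with $K|X_q|\le CL$. It gives
$$
\bP\big(|Z-Y|>L\sqrt a\,\big|\,\cF_q\big)\le e^{CL-\kappa L^2/2},
$$
and thus $\bE[(Z-Y)^4|\cF_q]\le2L^4a^2$. Since $a^2\bP(\Sigma)\le se^{-cL}$, the claim follows.

\emph{Conclusion.} Write $z=z^\circ+Y+(Z-Y)$, where $z^\circ:=z\one_{|z|\le K}$. By (\ref{eq:ZY}), $\bE Z^2=s+o(1)$. Hence $\bP(Z\ne0)\le C/b^2$, and $\bP-\bP^\circ\to0$ in total variation. By Lemma \ref{lem:basic}(b),
$$
\|\bE[z^\circ|\cF_t]\|_2^2=\Gamma^\circ(t)+o(1),\qquad[z^\circ]_t^4=(\Gamma^\circ)'(t)+o(1).
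$$
The triangle inequality for $[\,\cdot\,]_t$ now gives the assertion on $\Gamma'$. The assertion on $\Gamma$ follows too, because the cross term between $z^\circ$ and $Y$ is at most $2K\bE|Y|$.
\end{proof}

\begin{proof}[Proof of {\rm(i)}]
In the original units, the hypothesis on $q_1$ implies
$$
0\le\lambda-\beta^2q_1<1-\beta,\qquad\text{so that}\qquad\chi:=\frac{\beta}{1-\lambda+\beta^2q_1}<1.
$$
Define $\eta$ by $\chi^2=1-3\eta$, and pass to the rescaled units. Let $\pi_0$ be the restriction to a large interval $[-K_0,K_0]$ of the measure corresponding to $\gamma$.

Let $\zeta$ be supported in $[0,q_1]$, with $\zeta([0,q_1))=m_1$. For $u\ge q_1$, the law of $z$ given $\cF_u$ under $\bP_0$ is a Gaussian of variance at most $\chi$ conditioned to an interval, so its variance is at most $\chi$. Hence $\cC_t(z,z)\le\chi+m_1K_0^2$ for all $t$. If $m_1$ is small, then $\Gamma_0'\le1-2\eta$ everywhere.

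Fix a small $\e'>0$. We take $m_0:=1$ and $\zeta:=\sum_j(m_{j-1}-m_j)\delta_{q_j}$, and choose $m_j\in(0,m_{j-1}/2)$ inductively, with $m_1<\e$. Let $\nu_j$ be the measure (\ref{eq:nu}) for $(q,s,\tau,w)=(q_j,s_j,\tau_j,m_j)$. Once $m_1,\dots,m_{j-1}$ are fixed, a single $K$ bounds the support and the mass of $\pi_{j-1}$ as in Lemma \ref{lem:step}, for all parameters and all later choices. Indeed, the later choices enter $\pi_{j-1}$ only through the numbers $v(q_i)\in[0,q_1]$.

We apply Lemma \ref{lem:step} with $\pi^\circ=\pi_{j-1}$, $d=\delta\Delta_j$ and $\kappa=m_{j-1}$. We take $m_j$ so small that the atoms of $\nu_j$ exceed $K\vee j$ in modulus, and that all errors in the lemma are at most
$$
\e_j:=2^{-j-1}\min\{\e',\delta,\delta\Delta_1,\dots,\delta\Delta_j\}.
$$
Conditions (a) and (b) of Proposition \ref{pr:criterion} follow at once. For (c), we have $0\le\Gamma_{j-1}(U_j)\le2\delta\Delta_j$ by (b), and
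$$
|\Gamma_k(U_j)-\Gamma_{j-1}(U_j)-s_j|\le2\sum_{i\ge j}\e_i\le\delta\Delta_j.
$$
For (d), we have $\int e^{-q_1z^2/2}d(\pi-\pi_0)\le\e'$. Next let $a_j$ be the largest atom of $\nu_j$. By (\ref{eq:nu}), $\log\nu_j(\{a_j\})\ge a_j^2(\bar\zeta/2-m_jq_1)$. The lower bound in (\ref{eq:sandwich}), applied to $\zeta'$, gives
$$
\cP(\zeta')\ge\frac{a_j^2}2\big(\bar\zeta-\bar\zeta'-2m_jq_1\big),
$$
which diverges with $j$ if $\bar\zeta'<\bar\zeta$.

Proposition \ref{pr:criterion} now provides a measure $\pi$ with Parisi measure $\zeta$. Return to the original units and multiply it by $e^{-\lambda z^2/2}$. The weight in (\ref{eq:close}) is at least $1$ and is $\gamma$-integrable. So for $K_0$ large and $\e'$ small we obtain a finite measure arbitrarily close to $\gamma$ in the norm (\ref{eq:close}). Normalising it preserves this closeness and changes $\cP$ by a constant.
\end{proof}

\subsection{Lacunary Supports with Arbitrary Weights}

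When the weights are prescribed, we can no longer make each new step negligible for the previous ones. We separate the steps by their slopes $b_j$ instead.

\begin{proof}[Proof of {\rm(ii)}]
In the rescaled units the hypothesis says that $q_1$ is small. Constants now depend on $\theta$ and $\kappa$ only. The symbol $o(1)$ refers to $q_1\to0$, uniformly in $\zeta$, in the parameters (\ref{eq:box}) and in $j\le k$.

Take $\eta=1/3$ and $\pi_0=\delta_0$. Define $L_j,\rho_j,b_j,a_j$ by (\ref{eq:scales}) with $(s,\tau,w)=(s_j,\tau_j,m_j)$, and put
$$
\nu_j:=\exp\Big(\frac{a_j^2}2v(\tau_j)-a_jb_j\tau_j\Big)(\delta_{a_j}+\delta_{-a_j}).
$$
We work with $\pi_k$ and drop the index $k$. With $a_0:=0$ and $a_{-j}:=-a_j$, we write $\ell_i$ for the affine solution of the atom $a_i$. Thus $\ell_0=0$ and, by convexity of $v$,
\begin{equation}\label{eq:ell}
\ell_{\pm j}(t,x)=a_j(\pm x-b_j\tau_j)-\frac{a_j^2}2\big(v(t)-v(\tau_j)\big)\le a_j\Big(\pm x-b_j\frac{\tau_j+t}2\Big).
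\end{equation}

\emph{Geometry.} We have $\kappa\le m_j\le1$ and $s_j\asymp\tau_j\asymp\Delta_j\asymp q_j$. Also $q_{j+1}\le(1-c)\tau_j$ and $\tau_j\le(1-c)q_j$. It follows that $L_j-\log L_j=2\log(1/\tau_j)+O(1)$, and so $\sum_je^{-cL_j}=o(1)$ for every fixed $c$.

For $i\ne j$ put $u:=\frac12\log(\tau_i/\tau_j)$. Then $|u|\ge c$ and $|L_i-L_j|\le C|u|$, whence $|\log(L_i/L_j)|=o(1)|u|$. So there is $c_0\in(0,1)$ such that
\begin{equation}\label{eq:geometry}
\frac{b_j\tau_j}{b_i(\tau_i+\tau_j)/2}=\frac{\sqrt{L_j/L_i}}{\cosh u}\le1-c_0\quad(i\ne j),\qquad b_{j+1}\ge(1+c_0)b_j .
\end{equation}
In particular $a_j$ is increasing and $a_j\ge j$. Further, $\sum_{i>j}\rho_i\le C\rho_j$ and $\rho_ja_j^4\le CL_j$.

\emph{The probability of $a_j$.} Let $\bQ^{\pm j}$ be the law of Brownian motion with drift $\pm a_j(m(t)\vee m_j)$. This drift equals $\pm b_j$ up to time $q_j$. An integration by parts gives
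$$
\ell_j(T,X_T)-\int_{u>\tau_j}\ell_j(u,X_u)\,\zeta(du)=m_j\ell_j(\tau_j,X_{\tau_j})+\int_{\tau_j}^Tm\,d\ell_j=\log\Big(\rho_j\frac{d\bQ^j}{d\bW}\Big).
$$
Let $\iota(u):=0$ for $u<\tau_j$ and $\iota(u):=j$ for $u>\tau_j$. Then (\ref{eq:density}) becomes
\begin{equation}\label{eq:type}
\bP(z=a_j,\,dX)=\rho_j\exp\Big(-\int(\Phi-\ell_{\iota(u)})(u,X_u)\,\zeta(du)\Big)\bQ^j(dX)\le\rho_j\bQ^j(dX).
\end{equation}
Likewise $\bP(z=0,dX)\le\bW(dX)$.

Let $x_j(t)$ be the mean of $X_t$ under $\bQ^j$. We claim that for $u\in\supp\zeta$ and $i\ne\iota=\iota(u)$,
\begin{equation}\label{eq:gap}
(\ell_\iota-\ell_i)(u,x_j(u))\ge c\big(L_{|i|}+(a_i-a_\iota)^2u\big),
\end{equation}
with the convention $L_0:=L_j$. For $u\le\tau_j$ we have $x_j(u)=b_ju$, and $u/(\tau_{|i|}+u)$ increases with $u$. So (\ref{eq:ell}) and (\ref{eq:geometry}) give
$$
\ell_i(u,x_j(u))\le-c\,b_{|i|}^2(\tau_{|i|}+u)\qquad\text{for }i\notin\{0,j\}.
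$$
For $i=j$ the same bound holds when $u\le q_{j+1}$. This proves (\ref{eq:gap}) below $\tau_j$. At time $\tau_j$ the function $\ell_j$ vanishes on the mean path, and afterwards
$$
\frac d{dt}(\ell_j-\ell_i)(t,x_j(t))=\frac{m(t)}2(a_j-a_i)^2 .
$$
Points $u>\tau_j$ of the support satisfy $u-\tau_j\ge cu$ and $a_j^2u\ge2L_j$. So (\ref{eq:gap}) holds for them too.

Apply (\ref{eq:sandwich}) with a constant $h\le\min(\kappa,2c)$, where $c$ is the constant in (\ref{eq:gap}). A Gaussian integration gives, for $u\in\supp\zeta$,
$$
\bQ^j\big[(\Phi-\ell_\iota)(u,X_u)\big]\le\frac1h\sum_{i\ne\iota}\bQ^j\big[e^{h(\ell_i-\ell_\iota)(u,X_u)}\big]\le\frac1h\sum_{i\ne\iota}e^{-hcL_{|i|}}=o(1).
$$
Let $y_j:=z\one_{|z|=a_j}$. By Jensen's inequality and (\ref{eq:type}),
\begin{equation}\label{eq:mass}
(1-o(1))s_j\le\bE y_j^2\le s_j .
\end{equation}
This proves condition (a) of Proposition \ref{pr:criterion}.

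\emph{Before the step.} Fix $\alpha:=\min\{c_0/4,\delta(1-\theta)\}$, so that $\alpha\tau_j\le\delta\Delta_j$. Let $t\le(1-\alpha)\tau_j$. The conditional form of (\ref{eq:type}) gives
$$
p_t:=\bP(z=a_j|\cF_t)\le\rho_je^{b_jX_t-b_j^2t/2}.
$$
By (\ref{eq:before}), $\bE p_t^2=\bE[p_t;z=a_j]\le\rho_j\bQ^j[p_t^\alpha]\le\rho_je^{-cL_j}$. Hence
\begin{equation}\label{eq:early}
[y_j]_t\le e^{-cL_j},\qquad\|\bE[y_j|\cF_t]\|_2^2=o(1)s_j .
\end{equation}

\emph{After the step.} Put $t_+:=(1+\alpha)\tau_j$ and $F_\pm:=\{|X_{t_+}\mp b_jt_+|\le\alpha b_j\tau_j/2\}$. We compare $F_+$ with the event $\{z=a_j\}$, using (\ref{eq:type}).
\begin{itemize}
\item By (\ref{eq:after}), $\bP(z=a_j,F_+^c)$ and $\bW(F_+)$ are at most $\rho_je^{-cL_j}$. The latter bounds $\bP(z=0,F_+)$.
\item For $1\le i<j$, the density of $\rho_i\bQ^{\pm i}$ with respect to $\bW$ on $\cF_{t_+}$ is $\exp(b_i(\pm X_{t_+}-b_i(\tau_i+t_+)/2))$. By (\ref{eq:geometry}) it is at most $e^{-c_0L_i/2}$ on $F_+$. These values of $z$ together contribute at most $\bW(F_+)$.
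\item For $i>j$, the mean of $X_{t_+}$ under $\bQ^{\pm i}$ has modulus at least $(1+c_0)b_jt_+$. These values contribute at most $2e^{-cL_j}\sum_{i>j}\rho_i$.
\end{itemize}
By symmetry, $\hat y_j:=a_j(\one_{F_+}-\one_{F_-})$ therefore satisfies $\bP(y_j\ne\hat y_j)\le\rho_je^{-cL_j}$. So for $t\ge t_+$,
\begin{equation}\label{eq:late}
[y_j]_t\le\|y_j-\hat y_j\|_4\le e^{-cL_j},\qquad\|y_j-\bE[y_j|\cF_t]\|_2^2=o(1)s_j .
\end{equation}

\emph{Conclusion.} Since $z=\sum_jy_j$, (\ref{eq:early}) and (\ref{eq:late}) give $\Gamma'(t)=[z]_t^4=o(1)$ outside the windows. This is condition (b). They also give $[z-y_j]_t=o(1)$ for $t\in U_j$.

For a random variable $V$, let $\mathcal DV$ be the increment of $\bE[V|\cF_t]$ over $U_j$. Then $\Gamma(U_j)=\|\mathcal Dz\|_2^2$, and $\|\mathcal Dy_j\|_2^2=(1+o(1))s_j$ by (\ref{eq:mass})--(\ref{eq:late}). By Lemma \ref{lem:basic}(a) and the Cauchy--Schwarz inequality,
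$$
\|\mathcal D(z-y_j)\|_2^2=\int_{U_j}\bE\,\cC_t(z-y_j,z)^2\,dt\le\int_{U_j}[z-y_j]_t^2\sqrt{\Gamma'(t)}\,dt\le o(1)\sqrt{\Delta_j\Gamma(U_j)} .
$$
The triangle inequality now gives first $\Gamma(U_j)\le C\Delta_j$, and then $\Gamma(U_j)=s_j+o(1)\Delta_j$. This is condition (c).

Finally $q_\infty=0$ and $\int e^{-q_1z^2/2}d\nu_j\le2e^{-2L_j}$, which gives (d). Thus Proposition \ref{pr:criterion} applies. In the original units, (d) and $\lambda\ge\beta^2q_1$ show that $e^{-\lambda z^2/2}\pi$ is a finite measure, and we let $\mu$ be its normalisation.
\end{proof}

\section{Conclusions and Outlooks}\label{sec:concl}

For $0<\beta<1$ and $\lambda>0$, the replica symmetry found in \cite{BGGT,GT} extends to no total variation neighbourhood of the Gaussian spin law. Such a neighbourhood always contains laws for which no trial measure with finitely many atoms attains the pressure, and yet the minimiser has no continuous part. When $\beta^2q_1<\lambda$, (\ref{eq:close}) shows that these laws are sub-Gaussian, and that any finite number of their moments can be made close to the Gaussian ones. Taking $q_1$ near $\bar q$ also makes the Parisi measure weakly close to $\delta_{\bar q}$.

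Our statements concern the minimiser of the Parisi functional. We have not studied the convergence of the overlap law under the finite-volume Gibbs measure.

Both constructions use unbounded spins, with tails heavier than those of $\gamma$ in (i), and in both the atoms accumulate at the bottom of the support. We do not know whether a bounded spin law can have a Parisi measure with countably infinite support, or whether isolated atoms can accumulate elsewhere. The slowest admissible decay of the weights in (i) and the best constant in (ii) are also open.

\begin{thebibliography}{99}

\bibitem{AL} P. M. Aronow, P. Lopatto, {\em Replica symmetry breaking at arbitrary depth}, arXiv:2609.05317 (2026).

\bibitem{AC1} A. Auffinger, W.-K. Chen, {\em On properties of Parisi measures}, Probab. Theory Related Fields \textbf{161} (2015).

\bibitem{AC2} A. Auffinger, W.-K. Chen, {\em The Parisi formula has a unique minimizer}, Comm. Math. Phys. \textbf{335} (2015).

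\bibitem{BGGT} A. Barra, G. Genovese, F. Guerra, D. Tantari, {\em About a solvable mean field model of a Gaussian spin glass}, J. Phys. A \textbf{47}, 155002 (2014).

\bibitem{BDG} G. Ben Arous, A. Dembo, A. Guionnet, {\em Aging of spherical spin glasses}, Probab. Theory Related Fields \textbf{120} (2001).

\bibitem{BK} A. Bovier, I. Kurkova, {\em Derrida's generalized random energy models 2: models with continuous hierarchies}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{40} (2004).

\bibitem{Chen} H.-B. Chen, {\em Self-overlap correction simplifies the Parisi formula for vector spins}, arXiv:2303.16284 (2023).

\bibitem{CIM} H.-B. Chen, V. Issa, J.-C. Mourrat, {\em The convex structure of the Parisi formula for multi-species spin glasses}, arXiv:2508.06397 (2025).

\bibitem{EKPZ} V. Erba, F. Krzakala, R. P\'erez, L. Zdeborov\'a, {\em Statistical mechanics of the maximum-average submatrix problem}, arXiv:2303.05237 (2023).

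\bibitem{GT} G. Genovese, D. Tantari, {\em Legendre duality of spherical and Gaussian spin glasses}, Math. Phys. Anal. Geom. \textbf{18} (2015).

\bibitem{JT1} A. Jagannath, I. Tobasco, {\em A dynamic programming approach to the Parisi functional}, Proc. Amer. Math. Soc. \textbf{144} (2016).

\bibitem{JT2} A. Jagannath, I. Tobasco, {\em Bounds on the complexity of replica symmetry breaking for spherical spin glasses}, Proc. Amer. Math. Soc. \textbf{146} (2018).

\bibitem{Lop} P. Lopatto, {\em Full replica symmetry breaking in the Sherrington--Kirkpatrick model}, arXiv:2607.11756 (2026).

\bibitem{Pan} D. Panchenko, {\em Free energy in the generalized Sherrington--Kirkpatrick mean field model}, Rev. Math. Phys. \textbf{17} (2005).

\bibitem{RXZ} G. Reeves, J. Xu, I. Zadik, {\em All-or-nothing phenomena: from single-letter to high dimensions}, Proc. IEEE CAMSAP (2019).

\bibitem{Zhou} Y. Zhou, {\em Existence of full replica symmetry breaking for the Sherrington--Kirkpatrick model at low temperature}, arXiv:2504.00269 (2025).

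\end{thebibliography}
\end{document}
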